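# A Short Proof of a Corrected Convergence Theorem for the Damped Gauss-Newton Method for the Generalized Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Li and Zhou state that their damped Gauss-Newton (DGN) algorithm for the generalized linear complementarity problem (GLCP) converges quadratically under the row P-property and a rank condition. We show that this statement is false for every value of the line search parameter δ in (0,1), and we give a short, self-contained proof of a corrected theorem. Under the original hypotheses, the iterates converge R-linearly to a solution from every starting point. The rate is quadratic if, in addition, δ < 1/2 and the generalized Jacobians at the limit all have the same kernel. The kernel condition holds for all square systems, degenerate or not, and at all nondegenerate solutions. Neither additional condition can be deleted.**

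*Keywords*—GLCP; DGN algorithm; quadratic convergence; counterexample

## I. INTRODUCTION

Given $M,N\in R^{m\times n}$, $Q\in R^{m\times l}$ and $q\in R^m$, the generalized linear complementarity problem (GLCP) asks for $x,y\in R^n$ with

$$Mx-Ny\in\{Qz+q\mid z\in R^l\},\quad x\ge0,\quad y\ge0,\quad x^Ty=0.\tag{1}$$

It is an extended linear complementarity problem in the sense of Mangasarian and Pang ([1]). At a solution, an index $i$ is *degenerate* if $x_i=y_i=0$. A solution with no such index is *nondegenerate*.

Gauss-Newton methods for complementarity problems have been analyzed by Subramanian and Xiu ([2]), Facchinei and Kanzow ([3]), Jiang ([4]) and Śmietański ([5]). Yamashita and Fukushima ([6]) and Fan and Yuan ([7]) obtain quadratic rates for smooth systems with nonisolated solutions. For nonsmooth systems with nonisolated solutions, the superlinear results of Charisopoulos and Davis ([8]) and Pinta ([9]) assume uniform versions of semismoothness.

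Li and Zhou ([10]) apply a damped Gauss-Newton (DGN) algorithm with parameter $\delta\in(0,1)$ to (1). Their main result, Theorem 5.3, asserts quadratic convergence to any accumulation point of the iterates, provided that $M,N$ have the row P-property and $\operatorname{rank}[M,N]=m$. **That theorem is false as printed, so it cannot be proved at its stated strength.** Under its hypotheses on $M,N$, we prove the following.

- For every $\delta\in(0,1)$ and every starting point, the whole sequence converges R-linearly to a solution (Theorem 5.1). No accumulation point need be assumed.
- The rate is quadratic if $\delta<1/2$ and the generalized Jacobians at the limit have the same kernel (Theorem 5.2). The kernel condition holds if $m=n$ and $Q=0$, with degeneracy allowed. It also holds in all dimensions if the limit is nondegenerate.
- For each $\delta\in[1/2,1)$, the rate can be merely linear on a square nondegenerate problem (Example 6.1). For each $\delta\in(0,1/2)$, it can be merely linear when the kernel condition fails (Example 6.2).

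The usual proof of such a theorem first shows by a subsequence argument that accumulation points are stationary. It then deduces convergence of the whole sequence from isolatedness of the solution, and obtains the rate from the theory of strongly semismooth maps ([11]). Our proof needs none of these steps. A single uniform singular value bound makes the residuals decay geometrically. The rate then follows because a full step projects the error, up to second order, onto the kernel of a Jacobian.

The ingredients are classical. The sign argument in Theorem 4.1 is the standard P-matrix argument, also used in [10]. Summing geometrically decaying steps goes back to Polyak ([12]). Lemma 3.1(a) is known, even for matrix arguments ([13]). The rates in the two special cases above are those that [3], [4] and [6], [7], respectively, lead one to expect. Our contribution is the short common proof and the counterexamples. No result of these papers is used without proof.

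Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, $\omega=(x,y,z)$ is a column vector, and $D_a=\operatorname{diag}(a)$. The orthogonal projector onto $\ker W$ is written $P_W$.

## II. EQUIVALENT FORM OF THE GLCP

The Fischer function ([14])

$$\phi(s,t)=\sqrt{s^2+t^2}-s-t$$

vanishes exactly when $s+t\ge0$ and $st=0$, that is, when $s\ge0$, $t\ge0$ and $st=0$. Let $\Phi(x,y)$ have components $\phi(x_i,y_i)$, and put

$$\Psi(\omega)=\begin{pmatrix}Mx-Ny-Qz-q\\ \Phi(x,y)\end{pmatrix},\qquad f(\omega)=\tfrac12\|\Psi(\omega)\|^2.\tag{2}$$

Then $(x,y)$ solves (1) if and only if $\Psi(x,y,z)=0$ for some $z$.

## III. DEFINITIONS AND BASIC ESTIMATES

Clarke's generalized Jacobian $\partial\Psi(\omega)$ is the convex hull of the limits of Jacobians at points tending to $\omega$. Away from the origin, $\phi$ is smooth, and its gradient $(s,t)/\sqrt{s^2+t^2}-(1,1)$ runs over the boundary of the disc

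$$\Delta=\{(a,b)\mid (a+1)^2+(b+1)^2\le1\}.$$

The components of $\Phi$ depend on disjoint pairs of variables. Hence $\partial\Psi(\omega)$ consists of the matrices

$$V=\begin{pmatrix}M&-N&-Q\\ D_a&D_b&0\end{pmatrix},\tag{3}$$

where $(a_i,b_i)=\nabla\phi(x_i,y_i)$ if $(x_i,y_i)\ne0$, and $(a_i,b_i)\in\Delta$ is arbitrary otherwise. Let $\mathcal V$ be the set of all matrices (3) with every $(a_i,b_i)\in\Delta$. It is compact and convex, and it contains $\partial\Psi(\omega)$ for every $\omega$.

**Lemma 3.1** (a) The function $f$ is differentiable, and $\nabla f(\omega)=V^T\Psi(\omega)$ for every $V\in\partial\Psi(\omega)$. Its gradient has a global Lipschitz constant $L>0$.

(b) Let $\Psi(\omega^*)=0$ and $V\in\partial\Psi(\omega^*+h)$. Form $W\in\partial\Psi(\omega^*)$ from $V$ by replacing $(a_i,b_i)$ with $\nabla\phi(x_i^*,y_i^*)$ at each nondegenerate index of $\omega^*$. Then, as $h\to0$, uniformly in the choice of $V$,

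$$V=W+O(\|h\|),\qquad \Psi(\omega^*+h)=Wh+O(\|h\|^2).\tag{4}$$

*Proof:* (a) The function $\phi^2/2$ is positively homogeneous of degree two and smooth off the origin. So it is continuously differentiable, with gradient $0$ at the origin and $\phi\nabla\phi$ elsewhere. Its Hessian is homogeneous of degree zero, hence bounded. Its gradient is therefore Lipschitz along segments that miss the origin, and by continuity along all segments. Now $f$ is a quadratic plus a sum of such functions.

(b) The first $m$ rows of $\Psi$ are affine. At a nondegenerate index, (4) is Taylor's formula. At a degenerate index it holds with no error, because $\phi(x_i,y_i)=a_ix_i+b_iy_i$. ∎

## IV. A UNIFORM RANK CONDITION AND STATIONARY POINTS

**Definition 4.1** The matrices $M,N$ have the *row P-property* if, whenever $u\in R^m$ and $(M^Tu,N^Tu)\ne0$, some index $i$ satisfies $(M^Tu)_i(N^Tu)_i>0$.

The two hypotheses of [10], this property and $\operatorname{rank}[M,N]=m$, together say:

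**(H)** For every nonzero $u\in R^m$ there is an $i$ with $(M^Tu)_i(N^Tu)_i>0$.

**Theorem 4.1** Under (H), there is $\sigma>0$ such that

$$\|V^Tw\|\ge\sigma\|w\|\quad\text{for all }V\in\mathcal V,\ w\in R^{m+n}.\tag{5}$$

In particular, $\nabla f(\omega)=0$ only if $\Psi(\omega)=0$.

*Proof:* Every $(a,b)\in\Delta$ is nonzero and has $ab\ge0$. If $V^T(u,v)=0$, then $M^Tu=-D_av$ and $N^Tu=D_bv$, so

$$(M^Tu)_i(N^Tu)_i=-a_ib_iv_i^2\le0\quad\text{for all }i.$$

By (H), $u=0$. Then $a_iv_i=b_iv_i=0$ for all $i$, so $v=0$. Thus $\|V^Tw\|$ is positive on the compact set $\mathcal V\times\{\|w\|=1\}$, and we let $\sigma$ be its minimum. The last assertion follows from $\nabla f=V^T\Psi$. ∎

## V. ALGORITHM AND CONVERGENCE

We study the algorithm of [10] without modification.

**DGN Algorithm**

*Step 1.* Fix $\delta\in(0,1)$ and $\omega^0\in R^{2n+l}$, and put $k=0$.

*Step 2.* Stop if $\nabla f(\omega^k)=0$.

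*Step 3.* With any $V^k\in\partial\Psi(\omega^k)$ and with $\lambda_k=f(\omega^k)$, compute

$$p^k=((V^k)^TV^k+\lambda_kI)^{-1}\nabla f(\omega^k).$$

*Step 4.* Take as $\alpha_k$ the first $\alpha$ among $1,\frac12,\frac14,\dots$ for which

$$f(\omega^k)-f(\omega^k-\alpha p^k)\ge\delta\alpha\nabla f(\omega^k)^Tp^k.\tag{6}$$

*Step 5.* Put $\omega^{k+1}=\omega^k-\alpha_kp^k$, increase $k$, and return to Step 2.

Under (H), the algorithm can stop only at a zero of $\Psi$. In that case we continue the sequence as a constant.

**Lemma 5.1** Assume (H). Let $r=\|\Psi(\omega)\|>0$, and let $V,\lambda,p$ be given by Step 3 at $\omega$. Then

$$\|p\|\le\frac r\sigma,\qquad \frac{\sigma^2}{\sigma^2+\lambda}\,r^2\le\nabla f(\omega)^Tp\le r^2.\tag{7}$$

If $\omega=\omega^*+h$, with $\omega^*$ and $W$ as in Lemma 3.1(b), then

$$h-p=P_Wh+O(\|h\|^2)\quad\text{as }h\to0.\tag{8}$$

*Proof:* Put $B=VV^T$. Since $(V^TV+\lambda I)V^T=V^T(B+\lambda I)$, we have

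$$p=V^T(B+\lambda I)^{-1}\Psi.\tag{9}$$

Hence $\|p\|^2=\Psi^TB(B+\lambda I)^{-2}\Psi$ and $\nabla f^Tp=\Psi^TB(B+\lambda I)^{-1}\Psi$. By (5), all eigenvalues of $B$ are at least $\sigma^2$, which gives (7).

Again by (5), the map $(V,\lambda)\mapsto V^T(VV^T+\lambda I)^{-1}$ is smooth, hence Lipschitz, on the compact convex set $\mathcal V\times[0,1]$. As $\lambda=O(\|h\|^2)$, (4) and (9) give

$$p=W^T(WW^T)^{-1}Wh+O(\|h\|^2)=(I-P_W)h+O(\|h\|^2).\qquad∎$$

**Theorem 5.1** Assume (H), and let $\delta\in(0,1)$. From every starting point, the DGN Algorithm is well defined and $\{\omega^k\}$ converges to a zero $\omega^*$ of $\Psi$, so $(x^*,y^*)$ solves the GLCP. With $r_k=\|\Psi(\omega^k)\|$, we have for all $k$

$$r_{k+1}\le\gamma r_k,\qquad \|\omega^k-\omega^*\|\le Cr_k.\tag{10}$$

The constants $\gamma\in(0,1)$ and $C$ depend only on the data, on $\delta$, and on an upper bound $F$ for $f(\omega^0)$.

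*Proof:* Put $\theta=\sigma^2/(\sigma^2+F)$. At a point with $0<f(\omega)\le F$, (7) gives $\nabla f^Tp\ge\theta r^2\ge\theta\sigma^2\|p\|^2$. By Lemma 3.1(a),

$$f(\omega)-f(\omega-\alpha p)\ge\alpha\nabla f^Tp-\frac L2\alpha^2\|p\|^2\ge\Big(1-\frac{L\alpha}{2\theta\sigma^2}\Big)\alpha\nabla f^Tp.$$

So (6) holds whenever $0<\alpha\le2(1-\delta)\theta\sigma^2/L$. By induction, $f(\omega^k)\le F$ and

$$\alpha_k\ge\bar\alpha:=\min\{1,(1-\delta)\theta\sigma^2/L\}.$$

Now (6) yields $r_{k+1}^2\le(1-2\delta\bar\alpha\theta)r_k^2\le\gamma^2r_k^2$, where $\gamma=1-\delta\bar\alpha\theta$. By (7),

$$\sum_{j\ge k}\|\omega^{j+1}-\omega^j\|\le\sum_{j\ge k}\frac{r_j}\sigma\le\frac{r_k}{\sigma(1-\gamma)}.$$

Thus the sequence converges and (10) holds. Its limit is a zero of $\Psi$ because $r_k\to0$. ∎

We now come to the corrected form of Theorem 5.3 of [10].

**Theorem 5.2** Assume (H), let $0<\delta<1/2$, and let $\omega^*$ be the limit of $\{\omega^k\}$. Suppose that

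**(K)** all matrices in $\partial\Psi(\omega^*)$ have the same kernel.

Then either the algorithm stops at $\omega^*$, or $\alpha_k=1$ for all large $k$ and

$$\|\omega^{k+1}-\omega^*\|=O(\|\omega^k-\omega^*\|^2).$$

Condition (K) holds in each of the following cases:

(i) $m=n$ and $Q=0$ (or $l=0$), whether or not $\omega^*$ is degenerate;

(ii) $\omega^*$ is nondegenerate.

*Proof:* Suppose the algorithm does not stop. Let $P$ be the orthogonal projector onto the common kernel, and put $h=\omega^k-\omega^*$. By (8), $h-p^k=Ph+O(\|h\|^2)$. Apply (4) to the increment $h-p^k$. For some $W'\in\partial\Psi(\omega^*)$, we get

$$\Psi(\omega^k-p^k)=W'Ph+O(\|h\|^2)=O(\|h\|^2),\tag{11}$$

because $W'P=0$. By (10), $\|h\|\le Cr_k$. Using $\delta<1/2$ and (7), we find for large $k$

$$f(\omega^k)-f(\omega^k-p^k)=\tfrac12r_k^2-O(r_k^4)\ge\delta r_k^2\ge\delta\nabla f(\omega^k)^Tp^k.$$

So $\alpha_k=1$, and (10) and (11) give $\|\omega^{k+1}-\omega^*\|\le Cr_{k+1}=O(\|h\|^2)$.

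In case (i), the last $l$ columns of (3) vanish, and the others form a square matrix that is nonsingular by (5). The kernel is therefore always $\{(0,0,z)\mid z\in R^l\}$. In case (ii), $\partial\Psi(\omega^*)$ has only one element. ∎

**Remark 5.1** The argument in [10] fails in two places. First, it asserts that unit steps are eventually accepted for every $\delta\in(0,1)$. Second, its inequality (13) bounds $\|((V^k)^TV^k+\lambda_kI)^{-1}\|$ uniformly in $k$. This norm equals $1/\lambda_k\to\infty$ unless $V^k$ has full column rank, which requires $m\ge n+l$. But (H) makes $M^T$ injective, so $m\le n$. The bound is therefore available only when $m=n$ and $l=0$, which falls under case (i).

## VI. COUNTEREXAMPLES

The following examples are not needed for the proofs above. They show that neither additional assumption of Theorem 5.2 can be deleted. Both satisfy (H) and have $Q=0$. By (9), $z$ then never changes, so we omit it. In both, $\Psi$ is differentiable at every iterate, so Step 3 involves no choice. We write $h^k=\omega^k-\omega^*$.

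**Example 6.1** (*Linear rate for $1/2\le\delta<1$.*) Take $m=n=1$, $M=N=1$ and $q=1/4$. The only solution is $\omega^*=(1/4,0)$. It is nondegenerate, so (K) holds. We show that if $h^0=(\varepsilon,\varepsilon)$ with $\varepsilon>0$ small, then $\|h^{k+1}\|\ge\|h^k\|/3$ for all $k$.

The map $\Psi$ is smooth near $\omega^*$. For $\omega=\omega^*+h$ with $h=(s,t)$,

$$\Psi(\omega)=(s-t,\,-t+2t^2)+O(\|h\|^3).$$

By (8), $p=h+O(\|h\|^2)$. Put $w=(VV^T+\lambda I)^{-1}\Psi(\omega)$. By (9),

$$\Psi(\omega)-Vp=\lambda w=O(\|h\|^3),\qquad \Psi(\omega)^Tw=\|p\|^2+\lambda\|w\|^2=\|h\|^2+O(\|h\|^3).$$

Taylor's formula at $\omega$ now gives $\Psi(\omega-p)=(0,2t^2)+O(\|h\|^3)$. Since $\nabla f^Tp=2f-\lambda\Psi^Tw$, we obtain

$$f(\omega)-f(\omega-p)-\tfrac12\nabla f^Tp=\tfrac14\big((s-t)^2+t^2\big)(s^2+t^2)-2t^4+O(\|h\|^5).$$

The quartic equals $-3/2$ at $(1,1)$. Hence there is $\eta>0$ such that the unit step is rejected, for every $\delta\ge1/2$, whenever

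$$0<\|h\|\le\eta,\qquad \Big\|\frac h{\|h\|}-\frac{(1,1)}{\sqrt2}\Big\|\le\eta.\tag{12}$$

If $h^k$ satisfies (12), then $h^{k+1}=(1-\alpha_k)h^k+O(\|h^k\|^2)$ with $\alpha_k\le1/2$. For $\eta$ small, it follows that $\|h^{k+1}\|\ge\|h^k\|/3$, and that the unit vectors along $h^k$ and $h^{k+1}$ differ by $O(\|h^k\|)$. Theorem 5.1 with $F=1$ gives $\sum_k\|h^k\|=O(\varepsilon)$. For small $\varepsilon$, induction therefore shows that (12) holds for every $h^k$, which proves the claim.

**Example 6.2** (*Linear rate for $0<\delta<1/2$.*) Take $m=1$, $n=2$ and

$$M=(\mu,\ 1),\qquad N=(-\mu,\ 1),\qquad q=1,$$

where $M,N$ are row matrices and $\mu>0$ will be chosen in terms of $\delta$. Condition (H) holds with $i=2$. Order the variables as $(x_1,y_1,x_2,y_2)$, and let $\omega^*=(0,0,1,0)$. We show that the iterates converge to $\omega^*$ only linearly from an open set of starting points.

Let $J$ interchange the first two coordinates. It is orthogonal, it fixes $\omega^*$, and $\Psi\circ J=\Psi$. So the iteration commutes with $J$ wherever $\Psi$ is differentiable.

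*The kernels.* For $t>0$, put

$$\rho=\sqrt{1+t^2},\qquad g(t)=\frac{\rho+t}{\rho-1},\qquad d(t)=(1,\,-t,\,\mu(t-1),\,0).$$

If $(h_1,h_2)$ is a positive multiple of $(1,-t)$, the matrix in Lemma 3.1(b) is

$$W=\begin{pmatrix}\mu&\mu&1&-1\\ 1/\rho-1&-t/\rho-1&0&0\\ 0&0&0&-1\end{pmatrix}.$$

Its kernel is spanned by $Jd(g(t))$, and $Wd(t)=(0,\phi(1,-t),0)$.

*Choice of $\mu$.* Since $g(2)>2$ and $g(3)<3$, the function $g$ has a fixed point $\tau\in(2,3)$. At $t=\tau$ we have $0<1+\tau-\rho<1<\rho-1$, so

$$|g'(\tau)|=\frac\tau\rho\cdot\frac{1+\tau-\rho}{\rho-1}<1.$$

Choose $\mu$ slightly larger than $\sqrt{2\tau}/(\tau-1)$, so that

$$c:=\frac{d(\tau)^TJd(\tau)}{\|d(\tau)\|^2}=\frac{\mu^2(\tau-1)^2-2\tau}{\mu^2(\tau-1)^2+1+\tau^2}$$

satisfies $0<c<\sqrt{1-2\delta}$.

*An invariant set.* Every vector with positive first coordinate can be written uniquely as

$$h=s\big(d(t)+(0,0,\beta_1,\beta_2)\big),\qquad s>0,$$

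where the formula for $d(t)$ is used for all real $t$. Let $U$ be the set of such vectors with $s\le\varepsilon^2$, $|t-\tau|\le\varepsilon$ and $\|\beta\|\le\varepsilon$. Below, $\varepsilon>0$ is small and the implied constants do not depend on it.

Let $h\in U$ and $h'=h-p$. By (8),

$$Jh'=s\,c'\,d(g(t))+O(s^2),\qquad c'=\frac{h^TJd(g(t))}{s\,\|d(g(t))\|^2}=c+O(\varepsilon).$$

The parameters of $Jh'$ are therefore

$$s'=s(c+O(\varepsilon)),\qquad t'=g(t)+O(\varepsilon^2),\qquad \beta'=O(\varepsilon^2).$$

Since $0<c<1$ and $|t'-\tau|\le|g'(\tau)|\varepsilon+O(\varepsilon^2)\le\varepsilon$, we have $Jh'\in U$.

*The line search.* By (4), for $h\in U$,

$$\|\Psi(\omega^*+h)\|=s\big(\phi(1,-\tau)+O(\varepsilon)\big),\qquad \phi(1,-\tau)>0.$$

Applying this to $h$ and to $Jh'$ gives

$$\frac{f(\omega^*+h')}{f(\omega^*+h)}=c^2+O(\varepsilon)\le1-2\delta.$$

As $\nabla f^Tp\le2f$ by (7), the unit step satisfies (6).

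By induction, $h^0\in U$ implies $\alpha_k=1$ and $J^kh^k\in U$ for all $k$. Moreover, $\|h^{k+1}\|/\|h^k\|=c+O(\varepsilon)$, so

$$\frac c2\le\frac{\|h^{k+1}\|}{\|h^k\|}\le\frac{1+c}2\quad\text{for all }k.$$

Thus $\omega^k\to\omega^*$ linearly and not superlinearly, although every step is a full step.
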